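\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\bn}{{\bm n}}
\newcommand{\bN}{{\bm N}}

\begin{document}

\title{Fiducial deconvolution of count data:\\ fourth-root asymptotics and the loss of coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Hannig proposed a generalized fiducial distribution for the mixing distribution of $n$ counts, and justified it for binomial data whose numbers of trials grow faster than $n^4$. We determine whether it is valid for binomial data with boundedly many trials, and for Poisson data. In both cases it is not. In the binomial case we prove a Bernstein--von Mises theorem at rate $n^{1/4}$. The lower and upper fiducial bounds collapse onto a single distribution, the Hellinger projection of the uniform law onto the identified set. The coverage of the fiducial intervals tends to zero wherever this projection differs from the truth. In the Poisson case the mixing distribution is identified. For every compactly supported nonsingular truth, the fiducial distribution is consistent and its spread is at most $n^{-1/4+o(1)}$, yet its average coverage has lower limit zero. The limit itself is zero if the truth is piecewise analytic. The proofs rest on an exact representation of the fiducial distribution as a conditioned Poisson process.
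\end{abstract}

\noindent{\bf keywords} Fiducial inference, Nonparametric deconvolution, Bernstein--von Mises theorem, Partial identification, Coverage

\section{Introduction}\label{sec:intro}

In the deconvolution problem of \cite{Efron}, latent parameters $\Theta_1,\ldots,\Theta_n$ are drawn independently from a distribution function $F_0$. One sees only counts $X_i$, whose conditional mass functions $g_i(\cdot\mid\Theta_i)$ are known, so that
\[
\pr(X_i=x)=\int g_i(x\mid\theta)\,dF_0(\theta).
\]
The task is to estimate $F_0$ and to say how uncertain the estimate is. The leading examples are binomial counts with $m_i$ trials and Poisson counts.

\cite{CH} applied generalized fiducial inference \citep{Hannig09,HILL} to this problem. Their generalized fiducial distribution (GFD) needs neither a prior nor a tuning parameter. As in Dempster--Shafer theory \citep{Dempster}, it is the law of a random set, here the set of distribution functions between two random bounds $F^L\le F^U$. In their simulations the resulting intervals were mostly conservative, while those of the competing methods often undercovered. Their Bernstein--von Mises theorem, however, requires binomial data with $\min_i m_i$ growing faster than $n^4$, and their application has $n=844$ and $m_i\le 69$. They left the behavior outside this regime, including rates other than $n^{1/2}$, as an open problem.

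Other fiducial Bernstein--von Mises theorems concern parametric models \citep{BH}, right censoring \citep{CH19}, and interval censoring with shrinking intervals \citep{CHK}. For partially identified causal models, \cite{CH25} show that fiducial bounds built from a multinomial data generating equation correctly track the two ends of the identified set. Since boundedly many trials identify only finitely many moments of $F_0$, one might hope that $F^L$ and $F^U$ do the same. One might also hope that the question disappears for Poisson data, where $F_0$ is identified.

We show that both hopes are false. First, we represent the GFD exactly, for every sample size, as a Poisson process conditioned on the observed frequencies. Second, for boundedly many trials we prove that $F^L$ and $F^U$ converge at rate $n^{-1/4}$ to one explicit distribution $F^\dagger$, with an explicit Gaussian limit. The coverage at $t$ tends to one if $F_0(t)=F^\dagger(t)$ and to zero otherwise. In each of the five simulation scenarios of \cite{CH}, it tends to zero at all but finitely many points. Third, for Poisson data we prove consistency, and we prove that the intervals nevertheless fail for \emph{every} compactly supported $F_0$ that is not singular.

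There are related phenomena in Bayesian inference. Credible sets in partially identified models tend to lie inside the identified set \citep{MS}, and priors that oversmooth give zero coverage in inverse problems \citep{KVZ}. Here no prior is chosen, and the effect is produced by conditioning on the existence of a solution to the data generating equation. It is also known that Poisson mixing distributions can be estimated only at logarithmic minimax rates \citep{Zhang}. Such bounds concern the worst case, whereas our result holds at each fixed $F_0$.

Several of our tools come from elsewhere. Conditioning independent components is a standard device for random combinatorial structures \citep{AT}. The functional $\int\sqrt{F'}$ that selects $F^\dagger$ also governs monotone chains of random points \citep{DZ}. Hellinger projections under moment constraints were studied in spectral estimation by \cite{FPR}. Our Poisson argument uses the inequality of \cite{Nazarov}, in the spirit of the principle that very fast rational approximation forces unique continuation \citep{Gonchar}.

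Section~\ref{sec:method} recalls the GFD and gives its representation. Section~\ref{sec:theory} states the asymptotic results, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Data generating equation}

We follow the construction of \cite{CH}. The parameter space $\mathcal S$ is $[0,1]$ for binomial data and $[0,\infty)$ for Poisson data. If $G_i(\cdot,\theta)$ is the distribution function of $X_i$ given $\Theta_i=\theta$, then
\[
X_i=G_i^{-1}(U_i,\Theta_i),\qquad \Theta_i=F^{-1}(W_i),
\]
with independent standard uniform $U_i,W_i$. Given $X_i=x_i$, the first equation says that $L_i<\Theta_i\le R_i$, where
\[
L_i=\sup\{\theta\in\mathcal S:G_i(x_i-1,\theta)\ge U_i\},\qquad R_i=\sup\{\theta\in\mathcal S:G_i(x_i,\theta)\ge U_i\},
\]
and $\sup\emptyset=-\infty$. The fiducial probability $\pr^\star$ is the law of fresh uniform variables $(U_i,W_i)_{i\le n}$ conditioned on the existence of a solution $F$, that is, on
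\begin{equation}\label{eq:constraint}
R_i\le L_j\ \Longrightarrow\ W_i<W_j\qquad\text{for all }i,j.
\end{equation}
The fiducial bounds are
\[
F^L(t)=\max\{W_i:R_i\le t\},\qquad F^U(t)=\min\{W_i:L_i>t\},
\]
with $\max\emptyset=0$ and $\min\emptyset=1$.

Fix $\alpha\in(0,1)$. The \emph{conservative} interval for $F_0(t)$ runs from the $\alpha/2$ quantile of $F^L(t)$ to the $1-\alpha/2$ quantile of $F^U(t)$. The \emph{mixture} interval uses the same two quantiles of the equal mixture of these laws, and lies inside the conservative one. We write $I_n(t)$ for either interval, computed without Monte Carlo error.

The \emph{type} $k$ of an observation is $(m_i,x_i)$ for binomial data and $x_i$ for Poisson data. Let $n_k$ count the observations of type $k$, let $\bn=(n_k)$, and write $g_k(\theta)=g_i(x_i\mid\theta)$. Before conditioning, an interval of type $k$ satisfies $L<R$ almost surely and
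\[
\pr(L<\theta\le R)=g_k(\theta).
\]
In the interior of $\mathcal S$, its right end $R$ has density $b_k(\theta)=-\partial_\theta G_i(x_i,\theta)$. For Poisson data $b_k=g_k$. For binomial data $\sum_{x=0}^l b_{(l,x)}=l$, and $R=1$ for the type $(l,l)$.

\subsection{The GFD as a conditioned Poisson process}

List the triples $(k_j,L_j,R_j)$ in increasing order of their $W$ values, and index them by their position in this list. Then \eqref{eq:constraint} says that the sequence is \emph{admissible}: $L_j<R_{j'}$ whenever $j\le j'$. For an admissible sequence of any finite length, put
\[
q_j=\min_{j'\ge j}R_{j'},\qquad J(t)=\#\{j:q_j\le t\}.
\]
Let $\Delta(t)$ be the number of entries after position $J(t)$ that precede every entry with $L>t$. With $W_{(0)}=0$ and $W_{(n+1)}=1$,
\begin{equation}\label{eq:bounds}
F^L(t)=W_{(J(t))},\qquad F^U(t)=W_{(J(t)+\Delta(t)+1)}.
\end{equation}
The \emph{block at $\theta$} is the run of entries with $q_j=\theta$.

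Let $\mathcal K$ be a finite set of types containing the observed ones. Choose weights $z_k>0$, set
\[
h=\sum_{k\in\mathcal K}z_kg_k,\qquad \beta=\sum_{k\in\mathcal K}z_kb_k,\qquad \lambda=\frac{\beta}{1-h},
\]
and suppose that $\sup_{\mathcal S}h<1$. Let $\mu_z$ be the measure on triples that gives mass $z_k$ to type $k$ and gives $(L,R)$ its unconditioned law for that type. Let $Q_z$ be the restriction of $\sum_{r\ge0}\mu_z^{\otimes r}$ to admissible sequences, normalized to have mass one. Write $\bN=(N_k)$ for the vector of type counts of a sequence.

\begin{theorem}\label{thm:rep}
The probability $Q_z$ is well defined and has the following properties.
\begin{enumerate}
\item[(i)] Under $\pr^\star$, the ordered sequence has law $Q_z(\cdot\mid\bN=\bn)$. It is independent of $W_{(1)},\ldots,W_{(n)}$, which are ordinary uniform order statistics.
\item[(ii)] Under $Q_z$, the locations of the blocks in the interior of $\mathcal S$ form a Poisson process with intensity $\lambda$. Given the locations, the blocks are independent. The block at $\theta$ starts with $\Gamma$ entries, where $Q_z(\Gamma=j)=\{1-h(\theta)\}h(\theta)^j$ for $j\ge0$, whose types are independent with probabilities $z_kg_k(\theta)/h(\theta)$. It ends with a closing entry, whose type is independent with probabilities $z_kb_k(\theta)/\beta(\theta)$. For binomial data there is also an independent block at $1$, of the same form but without a closing entry.
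\item[(iii)] For interior $t$ and integers $j\ge0$, $Q_z\{\Delta(t)\ge j\}=h(t)^j$.
\item[(iv)] If $\bn'$ is obtained from any count vector $\bn$ with total $n$ by adding one observation of type $k$, then $Q_z(\bN=\bn')\le (n+1)z_k\,Q_z(\bN=\bn)$.
\end{enumerate}
\end{theorem}

The weights do not affect the conditional law, so we may choose them to make $\{\bN=\bn\}$ not too unlikely. The right choice has $1-h$ of order about $n^{-1/2}$. There are then about $n^{1/2}$ blocks, each carrying mass about $n^{-1/2}$. This is the origin of the rate $n^{-1/4}$.

\section{Theoretical results}\label{sec:theory}

\subsection{Binomial data with boundedly many trials}

Let $\mathcal P_m$ be the space of real polynomials of degree at most $m$.

\begin{assumption}\label{as:bin}
The $m_i$ lie in a fixed finite set $\mathcal M$ of positive integers with maximum $m$. For $l\in\mathcal M$, the fraction $\pi_{n,l}$ of observations with $m_i=l$ tends to $\pi_l>0$. Moreover, $\int P\,dF_0>0$ for every nonzero $P\in\mathcal P_m$ that is nonnegative on $[0,1]$.
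\end{assumption}

The last condition holds whenever $F_0$ has more than $m$ support points. The \emph{identified set} consists of the distributions on $[0,1]$ with the same first $m$ moments as $F_0$. By Lemma~\ref{lem:proj} in the Appendix, it contains exactly one distribution of the form
\begin{equation}\label{eq:dagger}
F^\dagger(t)=\int_0^t\frac{d\theta}{\rho(\theta)^2},\qquad \rho\in\mathcal P_m,\quad \rho>0\text{ on }[0,1].
\end{equation}
This is the member of the identified set that is closest to the uniform law in Hellinger distance.

Let $\Pi$ be the orthogonal projection onto $\mathcal P_m$ in $L^2([0,1],\rho^{-3}d\theta)$, and put $e_t=1_{[0,t]}-\Pi1_{[0,t]}$. Let $Z$ be the continuous centered Gaussian process with
\[
\operatorname{cov}\{Z(s),Z(t)\}=2\int_0^1e_s(\theta)e_t(\theta)\rho(\theta)^{-3}\,d\theta .
\]
Its variance $\sigma^2(t)$ is positive for $0<t<1$, because $1_{[0,t]}$ is not a polynomial.

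\begin{theorem}\label{thm:bin}
Suppose Assumption~\ref{as:bin} holds, and let $M=\sum_{i=1}^nm_i$. Then
\[
M^{1/4}\bigl(F^L-F^\dagger,\ F^U-F^\dagger\bigr)\to(Z,Z)
\]
in distribution on $\mathcal D[0,1]^2$, in probability.
\end{theorem}

The mode of convergence is that of \cite{CH}: the L\'evy--Prokhorov distance between the fiducial law of the left side and the law of the right side tends to zero in probability under $F_0$. Unlike in the usual Bernstein--von Mises theorem, the centering is deterministic, and $Z$ does not imitate the sampling error of the fiducial point estimate. Convergence of quantiles gives the following consequence, where $z_{1-\alpha/2}$ is the standard normal quantile.

\begin{corollary}\label{cor}
Under Assumption~\ref{as:bin}, for $0<t<1$ the endpoints of $I_n(t)$ are
\[
F^\dagger(t)\pm z_{1-\alpha/2}\,\sigma(t)M^{-1/4}+o_p(n^{-1/4}).
\]
Hence, at every nominal level,
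\[
\pr\{F_0(t)\in I_n(t)\}\to\begin{cases}1,&F_0(t)=F^\dagger(t),\\ 0,&F_0(t)\ne F^\dagger(t).\end{cases}
\]
\end{corollary}

\begin{remark}
Every selection from the fiducial random set lies between $F^L$ and $F^U$, so interpolating between the bounds does not change the conclusion. Neither does widening the intervals by a factor $o(n^{1/4})$.
\end{remark}

\subsection{Poisson data}

Corollary~\ref{cor} could be blamed on the lack of identification. The Poisson model shows that the difficulty goes further.

\begin{assumption}\label{as:poi}
The counts are Poisson, $F_0$ is supported in a bounded interval $[0,T]$, and the absolutely continuous part of $F_0$ is nonzero.
\end{assumption}

The center of the GFD now depends on the data. Let $d=\max_ix_i$ and $\mathcal K=\{0,\ldots,d\}$. Put $\nu_k=n_k+\lceil\log^{13}n\rceil$ and $\nu=\sum_{k\le d}\nu_k$. The added counts are a device for the proof, and the GFD itself is unchanged. Let $z$ minimize the strictly convex function
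\begin{equation}\label{eq:Psi}
\Psi(z)=\int_0^\infty\frac{h}{1-h}\,d\theta-\sum_{k=0}^d\nu_k\log z_k
\end{equation}
over positive weights with $\sup h<1$. Appendix~\ref{app:poi} shows that the minimizer exists and that
\[
\widehat f=\frac{h}{\nu(1-h)^2}
\]
is a probability density. Let $\widehat F$ be its distribution function, and write $\ell_n=\log n/\log\log n$. Note that $e^{C\ell_n}=n^{o(1)}$ for every constant $C$.

\begin{theorem}\label{thm:poi}
Under Assumption~\ref{as:poi}, $\widehat F\to F_0$ weakly, in probability. For every $B>0$ there is a constant $C$ such that
\begin{equation}\label{eq:spread}
\pr^\star\Bigl\{\sup_{t\le B}\bigl(|F^L(t)-\widehat F(t)|+|F^U(t)-\widehat F(t)|\bigr)>n^{-1/4}e^{C\ell_n}\Bigr\}\to0
\end{equation}
in probability, whereas $\pr\{\sup_t|\widehat F(t)-F_0(t)|\ge e^{-C\ell_n}\}\to1$.
\end{theorem}

Thus the GFD is consistent, but its largest error exceeds its spread by a factor of at least $n^{1/4-o(1)}$. The next theorem shows that the failure is not confined to a few values of $t$. For fixed $B>0$, define the average coverage
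\[
\mathcal C(n)=\frac1B\int_0^B\pr\{F_0(t)\in I_n(t)\}\,dt .
\]
Call $F_0$ \emph{piecewise analytic} if $[0,T]$ splits into finitely many intervals, inside each of which $F_0$ agrees with a function that is real analytic on a neighborhood of the closed interval.

\begin{theorem}\label{thm:cover}
Suppose Assumption~\ref{as:poi} holds, and fix any $B>0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] We have $\liminf_n\mathcal C(n)=0$. More precisely, there is an integer $K\ge2$ such that, for every $H\ge1$,
\[
\limsup_{n\to\infty}\ \sum_{j=0}^{H-1}\mathcal C\bigl(n^{K^j}\bigr)\le1 .
\]
\item[(ii)] If $F_0$ is piecewise analytic, then $\mathcal C(n)\to0$.
\end{enumerate}
\end{theorem}

By Fatou's lemma, part (i) gives $\liminf_n\pr\{F_0(t)\in I_n(t)\}=0$ for almost every $t>0$. So there is no $F_0$ satisfying Assumption~\ref{as:poi}, however smooth, for which the intervals are asymptotically valid on a set of positive measure.

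\section{Examples}\label{sec:examples}

\begin{example}\normalfont (One trial)
Let $m_i=1$ and let $F_0$ be $\mathrm{Beta}(5,5)$. The mean is $1/2$, so $\rho=1$, $F^\dagger(t)=t$ and $\sigma^2(t)=2t(1-t)\{1-3t(1-t)\}$. To first order, the $95\%$ interval at $t=1/4$ is $0.25\pm0.79\,n^{-1/4}$. The true value is $0.049$.
\end{example}

\begin{example}\normalfont (Any number of trials)
Let $\mathcal L_j$ be the Legendre polynomials on $[0,1]$ with $\mathcal L_j(1)=1$, and let $F_0$ have density $1+\mathcal L_{m+1}/2$. This density lies between $1/2$ and $3/2$. Again $F^\dagger(t)=t$, and the coverage tends to zero at every $t\in(0,1)$ except the $m$ zeros of $\int_0^t\mathcal L_{m+1}$.
\end{example}

\begin{example}\normalfont (The scenarios of Cui and Hannig)
Four of their five mixing densities are polynomials that vanish at $0$, and the fifth is a truncated exponential. None has the form $\rho^{-2}$. By analyticity, $F_0-F^\dagger$ has finitely many zeros, and the coverage tends to zero at all other points. In the first four scenarios, symmetry makes $t=1/2$ one of the exceptional points, so there the coverage tends to one.

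This does not contradict their tables. In those scenarios $F_0$ and $F^\dagger$ share at least $20$ moments and $n\le1000$. Corollary~\ref{cor} predicts failure only once $\sigma(t)M^{-1/4}$ is small compared with $|F_0(t)-F^\dagger(t)|$.
\end{example}

\begin{example}\normalfont (Poisson counts)
Theorem~\ref{thm:cover}(ii) applies to uniform laws, compactly supported spline densities, and truncated normal or exponential laws. It also applies when finitely many atoms are added, as in a zero-inflated model.
\end{example}

\section{Discussion}\label{sec:discussion}

Conditioning on \eqref{eq:constraint} pools the observations into about $n^{1/2}$ blocks, and the law of large numbers for these blocks fixes features of $F$ on which the data say little or nothing. The fiducial point estimate is therefore a smoothed estimate, and the intervals leave out its bias. Valid intervals have to account for all mixing distributions that fit the observed frequencies, as those of \cite{IW} do.

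Three questions are not settled here.
\begin{enumerate}
\item For Poisson data we bound the spread only from above. We have not proved a matching lower bound or a Gaussian limit.
\item We do not know whether $\mathcal C(n)\to0$ for every $F_0$ satisfying Assumption~\ref{as:poi}. Singular and unbounded Poisson mixing distributions are not covered, and neither are binomial moments on the boundary of the moment space.
\item Our results concern the data generating equation of \cite{CH}. Whether another equation gives a valid GFD for Poisson deconvolution remains open.
\end{enumerate}

\newpage
\begin{center}{\LARGE\textbf{Appendix}}\end{center}
\appendix

\noindent Positive constants $c,C$ may change from line to line, and $|E|$ is the Lebesgue measure of a set $E$.

\section{Lemmas}

\begin{lemma}\label{lem:proj}
Under Assumption~\ref{as:bin}, the identified set contains exactly one distribution of the form \eqref{eq:dagger}. It is the unique maximizer over that set of $\int_0^1\sqrt f$, where $f$ is the density of the absolutely continuous part.
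\end{lemma}

\begin{proof}
Minimize $\int P\,dF_0+\int_0^1P^{-1}d\theta$ over the cone of $P\in\mathcal P_m$ that are nonnegative on $[0,1]$. By compactness, the first term is at least $c\sup P$. The second is lower semicontinuous by Fatou's lemma. So a minimizer $\rho$ exists. It has no zero in $[0,1]$, since a zero would make $\int\rho^{-1}$ infinite. Differentiating in the direction $P$ gives $\int P\,dF_0=\int P\rho^{-2}$ for all $P\in\mathcal P_m$.

For $F$ in the identified set, the inequality $2\sqrt f\le\rho f+\rho^{-1}$ gives
\[
2\int\sqrt f\le\int\rho\,dF+\int\rho^{-1}=2\int\rho^{-1}.
\]
Equality holds exactly when $f=\rho^{-2}$. This applies to any member of the form \eqref{eq:dagger}, so there is only one.
\end{proof}

Let $\mathcal E_D$ be the space of functions $\sum_{j=0}^3P_j(\theta)e^{-j\theta}$ with $P_j\in\mathcal P_D$.

\begin{lemma}\label{lem:TN}
For $\eta,B>0$ there is $C_1=C_1(\eta,B)\ge1$ with the following property. Let $I$ be a compact interval with $0<|I|\le B$, let $E\subset I$ have $|E|\ge\eta|I|$, and let $u\in\mathcal E_D$ with $D\ge1$.
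\begin{enumerate}
\item[(a)] We have $\sup_I|u|\le C_1^D\sup_E|u|$.
\item[(b)] If $\varphi'=u/\chi$ on $I$, with $\chi$ positive and continuous, then
\[
\sup_I|\varphi'|\le\frac{C_1^D}{|I|}\,\frac{\sup_I\chi}{\inf_I\chi}\,\sup_E|\varphi| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Tur\'an--Nazarov inequality (\citealp{Nazarov}; see also \citealp[Theorem~1.1]{FY}) states that every $u=\sum_{j=0}^rc_je^{\gamma_j\theta}$ satisfies
\[
\sup_I|u|\le e^{|I|\max_j|\operatorname{Re}\gamma_j|}\,(C|I|/|E|)^r\sup_E|u|,
\]
with an absolute constant $C$. For (a), replace each power $\theta^s$ by $\{(e^{\epsilon\theta}-1)/\epsilon\}^s$. This produces at most $4(D+1)$ exponents. Apply the inequality and let $\epsilon\to0$.

For (b), Rolle's theorem shows that a nonzero $u\in\mathcal E_D$ has fewer than $4(D+1)$ real zeros. So $I$ splits into at most $4(D+1)$ intervals on which $\varphi$ is monotone, and $\int_E|\varphi'|\le8(D+1)\sup_E|\varphi|$. Hence $|\varphi'|\le16(D+1)\sup_E|\varphi|/|E|$ on at least half of $E$. Apply (a) to $u$ on that half, and enlarge $C_1$.
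\end{proof}

\section{Proof of Theorem~\ref{thm:rep}}

\begin{proof}
We begin with (ii). A sequence is admissible exactly when $L_j<q_j$ for all $j$. Fix interior points $\theta_1<\cdots<\theta_r$ and a nonempty word of types for each. For binomial data, also fix a possibly empty word at $1$. A sequence is admissible with these blocks exactly when the last entry of the $s$th word has $R=\theta_s$, its other entries have $L<\theta_s\le R$, and the entries of the word at $1$ have $L<1\le R$.

These conditions involve separate entries. A word $k_1\cdots k_j$ at an interior point $\theta$ therefore contributes the factor
\[
z_{k_1}g_{k_1}(\theta)\cdots z_{k_{j-1}}g_{k_{j-1}}(\theta)\;z_{k_j}b_{k_j}(\theta)\,d\theta,
\]
and a word at $1$ contributes $\prod_sz_{k_s}g_{k_s}(1)$. Summing over words gives $\lambda(\theta)d\theta$ and $\{1-h(1)\}^{-1}$, respectively. Integrating over the ordered locations and summing over $r$ gives $\exp\int\lambda$, which is finite. So $Q_z$ is well defined, and the product form is the assertion of (ii).

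For (i), note that before conditioning, the ranks of the $W_i$ form a uniform permutation, independent of their order statistics and of the $U_i$. The ordered sequence then has the law $\mu_z^{\otimes n}$ conditioned on $\bN=\bn$. The event \eqref{eq:constraint} is the admissibility of this sequence, and does not involve the order statistics.

For (iii), cut the sequence after positions $J(t)$ and $J(t)+\Delta(t)$. The first part is admissible, and is empty or ends with $R\le t$. The entries of the second part have $L\le t<R$. The third part is admissible, and is empty or starts with $L>t$. Conversely, any three such parts concatenate to an admissible sequence with this decomposition, because $L\le t$ throughout the first two and $R>t$ throughout the last two. So the parts are independent, and a middle part of length $j$ has weight $h(t)^j$.

For (iv), $Q_z(\bN=\bn)$ is proportional to $n!\prod_k(z_k^{n_k}/n_k!)$ times the unconditioned probability of \eqref{eq:constraint}. The last probability cannot increase when an observation is added.
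\end{proof}

\section{Proof of Theorem~\ref{thm:bin}}

\begin{proof}
\emph{Step 1: choice of weights.}
Let $\mathcal K=\{(l,x):l\in\mathcal M,\ 0\le x\le l\}$, $\bar m=\lim M/n$ and $p_k=\int g_k\,dF_0=\int g_k\,dF^\dagger>0$. The map $\mathcal Gv=\sum_kv_kg_k$ sends $\mathbb R^{\mathcal K}$ onto $\mathcal P_m$. Choose $\zeta$ with $\mathcal G\zeta=\rho$, and for $k=(l,x)$ put
\[
z_k=\pi_{n,l}-\delta\zeta_k,\qquad\delta=M^{1/2}/n .
\]
These weights are positive for large $n$. Uniformly on $[0,1]$,
\[
1-h=\delta\rho,\qquad\beta=M/n+O(n^{-1/2}),\qquad\lambda=M^{1/2}/\rho+O(1).
\]
Expectations below are under $Q_z$. Theorem~\ref{thm:rep}(ii) gives, uniformly in $t$,
\begin{equation}\label{eq:means}
EJ(t)=nF^\dagger(t)+O(n^{1/2}),\qquad EN_k=n\pi_{n,l}\,p_k+O(n^{1/2}).
\end{equation}
So the vector $y_n$ with coordinates $n^{-1/2}(n_k-EN_k)/z_k$ is bounded in probability under $F_0$. By a subsequence argument, it is enough to treat deterministic data for which $y_n$ converges to some $y$. Put $Y_n=n^{-3/4}(J-EJ)$ and $\|\phi\|^2=\int\phi^2\rho^{-3}$.

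\medskip\noindent\emph{Step 2: the joint characteristic function.}
The counts fluctuate on two scales. We parametrize $\omega\in\mathbb R^{\mathcal K}$ by
\[
z_k\omega_k=n^{-3/4}a_k+n^{-1/2}w_k,\qquad a\in(\ker\mathcal G)^\perp,\quad w\in\ker\mathcal G .
\]
If all $m_i$ are equal, $w$ is absent. Let $\phi$ be a finite linear combination of indicators $1_{[0,t]}$ with $t<1$, and define
\[
\psi_n(a,w)=E\exp\Bigl\{i\langle\omega,\bN-E\bN\rangle+i\int\phi\,dY_n\Bigr\}.
\]
Fix $a$ and $w$. Before centering, an entry of type $k$ in a block at $\theta$ adds $\omega_k+n^{-3/4}\phi(\theta)=O(n^{-1/2})$ to the phase. For a nonclosing entry, this contribution has mean $n^{-3/4}(\mathcal Ga/h+\phi)$ and variance $n^{-1}\{\sum_kw_k^2g_k/\pi_l+o(1)\}$. Also $E\Gamma\sim(\delta\rho)^{-1}$, $E\Gamma^2\sim2(\delta\rho)^{-2}$ and $E\Gamma^4=O(n^2)$. Hence the total contribution $\xi_\theta$ of the block satisfies, uniformly in $\theta$,
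\[
E\xi_\theta^2=n^{-1/2}\Bigl\{\frac{2(\mathcal Ga+\phi)^2}{\bar m\rho^2}+\frac{\sum_kw_k^2g_k/\pi_l}{\bar m^{1/2}\rho}+o(1)\Bigr\},\qquad E\xi_\theta^4=O(n^{-1}).
\]
The block at $1$ is negligible. The other blocks give the factor $\exp\int E(e^{i\xi_\theta}-1-i\xi_\theta)\lambda\,d\theta$, and $\int E|\xi_\theta|^3\lambda\,d\theta=O(n^{-1/4})$. Therefore
\begin{equation}\label{eq:cf}
\psi_n(a,w)\to\exp\Bigl\{-\bar m^{-1/2}\|\mathcal Ga+\phi\|^2-\tfrac12\sum_kw_k^2p_k/\pi_l\Bigr\}.
\end{equation}

\medskip\noindent\emph{Step 3: an integrable bound.}
Let $I\subset(0,1)$ be a compact interval of positive length, and let $\bN^I$ count the entries of the blocks in $I$. We claim that, with $c=c(I)$,
\begin{equation}\label{eq:dom}
|Ee^{i\langle\omega,\bN^I\rangle}|\le\exp\bigl[-c\min\{n^{1/2},\,|a|^2+|w|^2\}\bigr],\qquad\omega\in[-\pi,\pi]^{\mathcal K}.
\end{equation}
The characteristic function of the counts in one block has modulus at most $(1-h)/|1-\sum_kz_kg_ke^{i\omega_k}|$. Put $P=\sum_kz_kg_k\sin\omega_k\in\mathcal P_m$. Every $z_kg_k$ is bounded below on $I$, so separating real and imaginary parts gives
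\[
\frac{|1-\sum_kz_kg_ke^{i\omega_k}|^2}{(1-h)^2}\ge1+c\{n^{1/2}|\omega|^2+nP(\theta)^2\},\qquad\theta\in I.
\]
By Lemma~\ref{lem:TN}(a) and the equivalence of norms on $\mathcal P_m$, we have $|P|\ge c\|P\|$ on at least half of $I$. Since $\lambda\ge cn^{1/2}$, it follows that
\[
-\log|Ee^{i\langle\omega,\bN^I\rangle}|\ge cn^{1/2}\min\{1,\,n^{1/2}|\omega|^2+n\|P\|^2\}.
\]
This proves \eqref{eq:dom} when $|\omega|\ge n^{-1/4}$. Otherwise, use $P=n^{-3/4}\mathcal Ga+O(|\omega|^3)$, together with $n|\omega|^6\le|\omega|^2$, $\|\mathcal Ga\|\ge c|a|$ and $|\omega|^2\ge c|w|^2/n$. These give $n^{1/2}|\omega|^2+n\|P\|^2\ge cn^{-1/2}(|a|^2+|w|^2)$, which proves the claim.

Taking $I$ on which $\phi$ vanishes, and using independence, shows that $|\psi_n|$ obeys the same bound.

\medskip\noindent\emph{Step 4: conditioning.}
By Fourier inversion,
\[
E\bigl[e^{i\int\phi\,dY_n};\,\bN=\bn\bigr]=\kappa_n\iint\psi_n(a,w)\,e^{-i\langle n^{-1/4}a+w,\,y_n\rangle}\,da\,dw .
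\]
The integral is over the region corresponding to $[-\pi,\pi]^{\mathcal K}$, and the Jacobian factor $\kappa_n\ge n^{-C}$ does not depend on $\phi$. The region has polynomial volume, so the part with $|a|^2+|w|^2>n^{1/2}$ is negligible by \eqref{eq:dom}. Dominated convergence applies to the rest.

By \eqref{eq:cf}, the limit factorizes. The integral in $w$ is the Fourier transform of a centered Gaussian function, so it is positive. Taking $\phi=0$ gives $Q_z(\bN=\bn)\ge c\kappa_n$, and division gives
\[
E\bigl[e^{i\int\phi\,dY_n}\mid\bN=\bn\bigr]\to
\frac{\int\exp(-\bar m^{-1/2}\|\mathcal Ga+\phi\|^2)\,da}{\int\exp(-\bar m^{-1/2}\|\mathcal Ga\|^2)\,da}
=\exp\bigl(-\bar m^{-1/2}\|\phi-\Pi\phi\|^2\bigr).
\]
On $\{\bN=\bn\}$ we also have $J(1)=n$, so $Y_n(1)\to0=Z(1)$. Thus the conditional finite-dimensional distributions of $Y_n$ converge to those of $\bar m^{-1/4}Z$.

\medskip\noindent\emph{Step 5: tightness and the upper bound.}
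Apart from the negligible block at $1$, the process $Y_n$ has independent centered increments under $Q_z$, with variance at most $C|t-s|$ over $(s,t]$. By Step~2 with $a=w=0$ and \citet[Theorem~13.5]{Bill}, it converges under $Q_z$ to a continuous Gaussian process. In particular it is asymptotically equicontinuous.

Let the event $A$ depend only on the blocks in $[0,1/2]$, or only on those in $[1/2,1]$. Choose $I$ inside the other half. Independence and \eqref{eq:dom} give
\[
Q_z(A,\ \bN=\bn)\le Q_z(A)\sup_{x}Q_z(\bN^I=x)\le C\kappa_nQ_z(A).
\]
Hence $Q_z(A\mid\bN=\bn)\le CQ_z(A)$, and equicontinuity survives the conditioning. So $Y_n\to\bar m^{-1/4}Z$ under $\pr^\star$. Since $\max_j|W_{(j)}-j/n|=O_p(n^{-1/2})$, equations \eqref{eq:bounds} and \eqref{eq:means} give $M^{1/4}(F^L-F^\dagger)\to Z$.

Finally, Theorem~\ref{thm:rep}(iii) gives
\[
\pr^\star\Bigl\{\max_{0<j<n}\Delta(j/n)>n^{2/3}\Bigr\}\le n^Ce^{-cn^{1/6}},
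\]
and $\Delta(1)=0$. So $F^U-F^L=o_p(n^{-1/4})$ uniformly over the points $j/n$, $1\le j\le n$. Monotonicity of the bounds and the equicontinuity just proved extend this to $[0,1]$.
\end{proof}

\section{Two lemmas for Poisson data}\label{app:poi}

The domain of $\Psi$ in \eqref{eq:Psi} is bounded, open and convex. If $\max h=1$, then $\int h/(1-h)=\infty$ because $h$ is Lipschitz. By Fatou's lemma, $\Psi$ tends to infinity at the boundary of its domain. So the minimizer exists and satisfies
\begin{equation}\label{eq:saddle}
z_k\int_0^\infty\frac{g_k}{(1-h)^2}\,d\theta=\nu_k,\qquad 0\le k\le d .
\end{equation}
Summing over $k$ shows that $\int\widehat f=1$. Here $\lambda=h/(1-h)$, so under $Q_z$ we have $EN_k=\nu_k$ and $EJ(t)=\nu\widehat F(t)$.

Write $\ell=\ell_n$ and $p_k=\int g_k\,dF_0$. Assumption~\ref{as:poi} gives $c^{k+1}/k!\le p_k\le T^k/k!$. Call a dataset \emph{regular} if
\[
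d\le2\ell\qquad\text{and}\qquad\sum_kn_k\log\frac{n_k}{np_k}\le\log^3n .
\]
The data are regular with probability tending to one. For the first condition, use $\pr(X_i\ge k)\le T^k/k!$. For the second, at most $(n+1)^{2\ell+1}$ count vectors have $d\le2\ell$, and each has probability at most $\exp[-\sum_kn_k\log\{n_k/(np_k)\}]$.

From now on the data are regular and $n$ is large. All estimates are uniform over such data. In particular, $n\le\nu\le n+\log^{14}n$.

\begin{lemma}\label{lem:saddle}
Fix $B>0$.
\begin{enumerate}
\item[(a)] On $[0,B]$ we have $e^{-C\ell}\le n^{1/2}(1-h)\le e^{C\ell}$ and $n^{1/2}|h'|\le e^{C\ell}$.
\item[(b)] Along every sequence of regular datasets, $\widehat F\to F_0$ weakly.
\item[(c)] We have $e^{-C\ell}\le\widehat F(3T)-\widehat F(2T)\le e^{-c\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $B\ge3T$. Comparison with the constant weights $1-n^{-1/2}$ gives $\Psi(z)\le(d+3)n^{1/2}$. With $y_k=np_kz_k/\nu_k$, direct substitution gives
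\begin{multline*}
\Psi(z)=\int\lambda+n\int(1-h)\,dF_0+\sum_k\nu_k(y_k-1-\log y_k)\\
+(\nu-n)-\sum_k\nu_k\log\frac{\nu_k}{np_k}.
\end{multline*}
For $x\le2n$ and $k\le d$, the derivative of $x\log\{x/(np_k)\}$ is at most $C\log n$. By regularity, the last sum is therefore at most a power of $\log n$. Hence
\begin{equation}\label{eq:energy}
\int\lambda+n\int(1-h)\,dF_0+\sum_k\nu_k(y_k-1-\log y_k)\le n^{1/2}\log n,
\end{equation}
and every term on the left is nonnegative.

(a) The absolutely continuous part of $F_0$ has density bounded below on a fixed set of positive measure. By \eqref{eq:energy}, $1-h\le Cn^{-1/2}\log n$ on at least half of that set. Both $1-h$ and $h'$ belong to $\mathcal E_{\lceil2\ell\rceil}$. Lemma~\ref{lem:TN}, with $\chi=1$, bounds their absolute values on $[0,B+1]$ by $\gamma=n^{-1/2}e^{C\ell}$.

For the lower bound, let $t\le B$ and $\epsilon=1-h(t)$. On $[t,t+\epsilon/\gamma]$ we have $1-h\le2\epsilon$ and $h\ge1/2$. Thus $\nu=\int h/(1-h)^2\ge1/(8\epsilon\gamma)$, that is, $\epsilon\ge1/(8\nu\gamma)$.

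(b) For $k\le\ell/5$ we have $p_k\ge n^{-1/4}$. Regularity and Pinsker's inequality give $n_k\ge n^{3/4}/2$. So \eqref{eq:energy} implies that $y_k\to1$ uniformly over these $k$. By \eqref{eq:saddle},
\begin{equation}\label{eq:moments}
\int g_k\,d\widehat F=\frac{np_k}{\nu y_k}-\frac1\nu\int\frac{g_k}{1-h},\qquad 0\le\int\frac{g_k}{1-h}\le1+\int\lambda=o(n).
\end{equation}
Each $g_k$ vanishes at infinity, so every vague limit $F$ of $\widehat F$ satisfies $\int g_k\,dF=p_k$ for all $k$. Multiply by $s^k$ and sum, for $0\le s\le1$. The Laplace transforms of $F$ and $F_0$ then agree on $[0,1]$, so $F=F_0$.

(c) The lower bound follows from (a). For the upper bound, take $k=\lfloor\ell/5\rfloor$. By \eqref{eq:moments}, $\int g_k\,d\widehat F\le2T^k/k!$, while $g_k\ge e^{-3T}(2T)^k/k!$ on $[2T,3T]$. The mass of this interval is therefore at most $2e^{3T}2^{-k}$.
\end{proof}

The number of types now grows with $n$, and some counts are small. In place of a local limit theorem we use the following bound.

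\begin{lemma}\label{lem:local}
We have $Q_z(\bN=\bn)\ge\exp(-\log^{15}n)$.
\end{lemma}

\begin{proof}
Let $\bm\nu=(\nu_k)$. Equation \eqref{eq:saddle} implies $z_k\le\nu$. So Theorem~\ref{thm:rep}(iv) gives $Q_z(\bN=\bn)\ge\nu^{-2(\nu-n)}Q_z(\bN=\bm\nu)$. As $(\nu-n)\log\nu=o(\log^{15}n)$, it is enough to show that
\begin{equation}\label{eq:goal}
Q_z(\bN=\bm\nu)\ge\exp(-\log^{14}n).
\end{equation}

A geometric variable is an exponential mixture of Poisson variables. Accordingly, attach independent standard exponential marks $s_j$ to the block locations $\theta_j$, and put
\[
v_k=\frac{z_kg_k}{1-h},\qquad\Lambda_k=\sum_js_jv_k(\theta_j).
\]
Let $r_k$ be the number of closing entries of type $k$, which is a Poisson variable. Given the locations, marks and closing types, the variables $N_k-r_k$ may be taken to be independent Poisson with means $\Lambda_k$. Also $Er_k+E\Lambda_k=\nu_k$. We will place every $\Lambda_k$ close to its mean.

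\medskip\noindent\emph{Step 1: a log-concave approximation.}
By Lemma~\ref{lem:saddle}(a) and \eqref{eq:energy}, $n^{1/3}\le\int\lambda\le n^{1/2}\log n$. Cut $[0,\infty)$ into at most $n^{1/2}$ intervals $A$, called cells, with a common intensity $\int_A\lambda=\mu\in[2\log n,4\log n]$. Let $S_A$ be the sum of the marks in $A$, let $\bar v_k(A)=\mu^{-1}\int_Av_k\lambda$, and put
\[
\Lambda_k^\circ=\sum_AS_A\bar v_k(A).
\]

Condition for the moment on no cell being empty, an event of probability at least $1/2$. The mean of $\Lambda_k^\circ$ becomes $E\Lambda_k/(1-e^{-\mu})=E\Lambda_k+o(1)$. The $S_A$ are independent, with density proportional to
\[
e^{-s}\sum_{j\ge0}\frac{(\mu s)^j}{j!\,(j+1)!}=e^{-s}\prod_{j\ge1}\Bigl(1+\frac{4\mu s}{\tau_j^2}\Bigr),\qquad s>0 .
\]
Here the $\tau_j$ are the positive zeros of the Bessel function $J_1$ \citep[Section~15.41]{Watson}. This density is log-concave.

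Add to $\Lambda^\circ$ an independent uniform vector on $[0,1]^{d+1}$. The density $f(x)$ of the sum is the conditional probability that $x-\Lambda^\circ\in[0,1]^{d+1}$. It is log-concave, because marginals of log-concave functions are log-concave \citep{Prekopa}. Let $\bar x$ be its mean. Jensen's inequality and the maximum entropy property of the exponential distribution give
\[
\log f(\bar x)\ge\int f\log f\ge-\sum_k\log(e\bar x_k)\ge-(d+1)\log(2en).
\]
Now $f(\bar x)$ is the conditional probability that every $\Lambda_k^\circ$ is within $1/2$ of its conditional mean. Removing the conditioning, we obtain
\begin{equation}\label{eq:cells}
Q_z\Bigl(\max_k|\Lambda_k^\circ-E\Lambda_k|\le1\Bigr)\ge\exp(-\log^2n).
\end{equation}

\medskip\noindent\emph{Step 2: variation within cells.}
We show that
\begin{equation}\label{eq:dirichlet}
\int_0^\infty(v_k')^2/\lambda\le C\nu_k\log^2n .
\end{equation}
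The integrand is at most
\[
\frac{2z_k^2(g_k')^2}{h(1-h)}+\frac{2z_k^2g_k^2(h')^2}{h(1-h)^3}.
\]
On $[1,\infty)$ we have $|g_k'|\le(d+1)g_k$ and $|g_k''|\le(d+1)^2g_k$. Hence $|h'|\le d+1$ and $|h''|\le(d+1)^2$ there. For $\theta\ge2$, apply Taylor's formula to the positive function $1-h$ with step $h'(\theta)/(d+1)^2$. This gives $(h')^2\le2(d+1)^2(1-h)$. The same inequality holds on $[0,2]$ by Lemma~\ref{lem:saddle}(a).

Since $z_kg_k\le h$, equation \eqref{eq:saddle} now bounds the integral of the second term by $C(d+1)^2\nu_k$. It gives the same bound for the first term over $[1,\infty)$.

On $[0,1]$ we have $|g_k'|\le e(d+1)g_k(1)$, so the first term contributes at most $z_kg_k(1)n^{1/2}e^{C\ell}$. This is less than $\nu_k$, because restricting \eqref{eq:saddle} to $[1,2]$ gives $\nu_k\ge z_kg_k(1)ne^{-C\ell}$. This proves \eqref{eq:dirichlet}.

\medskip\noindent\emph{Step 3: conclusion.}
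Since $Ee^{S_A/2}=e^\mu$, the event $\max_AS_A>\log^3n$ has probability $o(e^{-\log^2n})$. By Bernstein's inequality, so does the event that $|r_k-Er_k|>\nu_k^{1/2}\log^2n$ for some $k$.

Condition on the number of points in each cell and on their marks. The locations are then independent, with density $\lambda/\mu$ in their cells. The variance of $v_k$ in the cell $A$ is at most $(\int_A|v_k'|)^2\le\mu\int_A(v_k')^2/\lambda$. If $\max_AS_A\le\log^3n$, then \eqref{eq:dirichlet} shows that $\Lambda_k-\Lambda_k^\circ$ has conditional mean zero and conditional variance at most $C\nu_k\log^9n$. By Chebyshev's inequality, $|\Lambda_k-\Lambda_k^\circ|\le\nu_k^{1/2}\log^6n$ for all $k$, with conditional probability $1-o(1)$.

Combining this with \eqref{eq:cells}, the event
\begin{equation}\label{eq:close}
|\Lambda_k-E\Lambda_k|+|r_k-Er_k|\le2\nu_k^{1/2}\log^6n\quad\text{for all }k
\end{equation}
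has probability at least $\frac12\exp(-\log^2n)$.

Next, $Er_k=\int v_k\le z_k+E\Lambda_k$ and $z_k\le1/g_k(k)\le e(k+1)^{1/2}$, so $E\Lambda_k\ge\nu_k/3$. As $\nu_k\ge\log^{13}n$, on the event \eqref{eq:close} we have $\Lambda_k\ge\nu_k/4$ and $\nu_k-r_k\ge1$. Stirling's bound gives
\[
e^{-\Lambda}\Lambda^j/j!\ge(e\sqrt j)^{-1}\exp\{-(j-\Lambda)^2/\Lambda\},\qquad j\ge1 .
\]
So each event $N_k=\nu_k$ has conditional probability at least $\exp(-C\log^{12}n)$. Multiplying over $k\le d$ proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:poi}}

\begin{proof}
Consistency is Lemma~\ref{lem:saddle}(b). The lower bound on the error follows from Lemma~\ref{lem:saddle}(c), since $F_0(2T)=1$. We prove \eqref{eq:spread} uniformly over regular datasets.

On $[0,B]$ we have $(1-h)^{-1}\le V$, where $V=n^{1/2}e^{C\ell}$. The length of a block satisfies $E(1+\Gamma)^j\le j!\,(1-h)^{-j}$. For $t\le B$, the $j$th cumulant of the compound Poisson variable $J(t)$ is therefore at most $j!\,\nu V^{j-1}$. Hence $\log Ee^{s\{J(t)-EJ(t)\}}\le2\nu Vs^2$ for $|s|\le1/(2V)$, and
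\[
Q_z\{|J(t)-\nu\widehat F(t)|>x\}\le2\exp\{-x^2/(8\nu V)\},\qquad0<x\le2\nu .
\]
For $x=n^{3/4}e^{C'\ell}$ with $C'$ large, this is at most $\exp(-e^\ell)$. By Theorem~\ref{thm:rep}(iii), $Q_z\{\Delta(t)>n^{3/4}\}$ obeys the same bound.

Take a union bound over $t=jB/n$, $1\le j\le n$, and divide by the lower bound of Lemma~\ref{lem:local}. The result tends to zero, because $e^\ell$ exceeds every power of $\log n$. By \eqref{eq:bounds} and $\max_j|W_{(j)}-j/n|=O_p(n^{-1/2})$, this proves \eqref{eq:spread} on the grid. The bounds are monotone and nonnegative, and $\widehat f\le e^{C\ell}$ on $[0,B]$, so the estimate extends to $[0,B]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cover}}

\begin{proof}
For a regular dataset, let
\[
E_n=\{t\in[0,B]:|\widehat F(t)-F_0(t)|\le n^{-1/5}\}.
\]
Since \eqref{eq:spread} holds uniformly over regular datasets, for large $n$ every $t\le B$ with $F_0(t)\in I_n(t)$ belongs to $E_n$. For each $n$, choose among the finitely many regular datasets one that maximizes $|E_n|$. Denote the corresponding functions by $h_n$, $\widehat f_n$ and $\widehat F_n$. Then
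\begin{equation}\label{eq:reduce}
B\,\mathcal C(n)\le|E_n|+o(1).
\end{equation}
Put $B'=\max(B,3T)+1$.

\medskip\noindent\emph{Part (i).}
Choose an integer $K\ge2$ with $cK>2C$, where $c,C$ are the constants in Lemma~\ref{lem:saddle}(c). Fix $j\ge1$ and let $n'=n^{K^j}$, so that $\ell_{n'}\sim K^j\ell_n$. For large $n$, the mass of $[2T,3T]$ under $\widehat F_{n'}$ is at most half of its mass under $\widehat F_n$. Thus
\begin{equation}\label{eq:apart}
\sup_{[0,B']}|\widehat f_n-\widehat f_{n'}|\ge n^{-o(1)}.
\end{equation}

Suppose that $|E_n\cap E_{n'}|$ is bounded away from zero along a subsequence. The function $\varphi=\widehat F_n-\widehat F_{n'}$ satisfies $|\varphi|\le2n^{-1/5}$ on this intersection. Its derivative is $u/\chi$, where $\chi=(1-h_n)^2(1-h_{n'})^2$ and $u\in\mathcal E_D$ with $D=O(\ell_n)$. By Lemma~\ref{lem:saddle}(a), $\sup\chi/\inf\chi=n^{o(1)}$ on $[0,B']$. Lemma~\ref{lem:TN}(b) then gives $\sup_{[0,B']}|\varphi'|\le n^{-1/5+o(1)}$, which contradicts \eqref{eq:apart}.

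So the pairwise intersections of the sets $E_{n^{K^j}}$, $0\le j<H$, have measure tending to zero. The measures of these sets therefore sum to at most $B+o(1)$. With \eqref{eq:reduce} this proves the displayed bound in (i), and letting $H\to\infty$ gives $\liminf_n\mathcal C(n)=0$.

\medskip\noindent\emph{Part (ii).}
Call a sequence \emph{negligible} if it is $O(e^{-A\ell_n})$ for every $A$. For example, $n^{-1/5}$ is negligible. We first prove a continuation property.

\smallskip
\emph{Let $\widetilde F$ be real analytic near a compact interval $I^*\subset[0,B']$. Suppose that, along a subsequence, $\widehat F_n-\widetilde F$ is uniformly negligible on subsets of $I^*$ of measure at least $2\eta|I^*|>0$. Then, along a further subsequence, it is uniformly negligible on $I^*$.}
\smallskip

Divide $I^*$ into equal intervals of a small length $\epsilon$, to be chosen below. Along a further subsequence, the given subsets fill at least a fraction $2\eta$ of one fixed interval. Let $I$ be the union of that interval and a neighbor, so that they fill at least a fraction $\eta$ of $I$.

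Let $P_D$ be the Taylor polynomial of $\widetilde F$ at the center of $I$, of degree $D=\lceil A\ell_n\rceil$. On $I$,
\[
|\widetilde F-P_D|+|\widetilde F'-P_D'|\le C_0(C_0\epsilon)^D,
\]
where $C_0$ depends only on $\widetilde F$ and $I^*$. The derivative of $\widehat F_n-P_D$ is $u/(1-h_n)^2$ with $u\in\mathcal E_{D+2d}$. Lemmas~\ref{lem:TN}(b) and~\ref{lem:saddle}(a) give
\[
\sup_I|\widehat f_n-P_D'|\le\epsilon^{-1}e^{C\ell_n}C_1^D\{C_0(C_0\epsilon)^D+\text{a negligible term}\}.
\]
Here $C_1=C_1(\eta,B')$, and $C$ depends on neither $A$ nor $\epsilon$. Choose $\epsilon$ so that $C_0C_1\epsilon\le e^{-1}$. Then $\sup_I|\widehat f_n-\widetilde F'|=O(e^{(C-A)\ell_n})$ for every $A$. Integrating from a point of the given subset shows that $\widehat F_n-\widetilde F$ is uniformly negligible on $I$. Repeating the argument with successive neighbors covers $I^*$ in finitely many steps, which proves the property.

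Now suppose that $|E_n|$ does not tend to zero. Partition $[0,B']$ into analytic pieces of $F_0$, the last being $[T,B']$, where $F_0=1$. Along a subsequence, $E_n$ meets one fixed piece in a set of measure bounded away from zero. Let $\widetilde F$ be the analytic function of that piece.

If this piece is not the last, apply the continuation property to it, slightly extended to the right. On the extension, $\widehat F_n-\widetilde F$ is negligible. Since $\widehat F_n\to F_0$ weakly, $F_0=\widetilde F$ in the interior of the extension. Thus $\widehat F_n-F_0$ is negligible on a subinterval of the next piece, and the argument can be repeated there.

After finitely many steps we reach the last piece, and $\widehat F_n-1$ is negligible on $[T,B']$ along a subsequence. This contradicts the lower bound in Lemma~\ref{lem:saddle}(c). Hence $|E_n|\to0$, and \eqref{eq:reduce} completes the proof.
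\end{proof}

\end{document}
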